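\documentclass{amsart}
\usepackage{amssymb,amsmath,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\s}{\sigma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Rearrangement Theorem for the Back-Propagation Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a binary classifier given by an acyclic network of any depth and width, with biases, without direct input-to-output edges, and with analytic activations from a class that includes tanh, softplus and GELU. Suppose that the data are bounded and contain generic inputs that affinely span the input space, three of which occur with both labels. We prove that, for almost every initialization and all sufficiently small, vanishing, non-summable learning rates, an i.i.d.\ data stream can almost surely be rearranged so that back-propagation converges to any prescribed weight vector. Under a further decay condition on the learning rates, permuting finitely many terms brings the limit arbitrarily close to any prescribed local minimizer.
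\end{abstract}

\maketitle

\section{A Rearrangement Theorem for Back-Propagation}\label{sec-main}

\subsection{Statement of the theorem}

In this paper ``analytic'' means real analytic, and ``null'' and ``almost every'' refer to Lebesgue measure. A \textbf{network} is a finite acyclic directed graph without parallel edges. It has $d\geq1$ input vertices (those with no incoming edge) and one output vertex $o$ (the only vertex with no outgoing edge). We assume that $o$ is not an input vertex and that no edge joins an input vertex to $o$. The non-input vertices are called \textbf{units} and form a set $V$. Units other than $o$ are \textbf{hidden}.

Each edge $u\to v$ has a weight $\lambda_{uv}$, each unit has a bias $c_v$, and each hidden unit has an activation function $\s_v$. The weights and biases form a vector $\Lambda\in\R^N$. Given $\x\in\R^d$, let $z_u$ be the corresponding coordinate of $\x$ when $u$ is an input vertex, and put
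\[
h_v=c_v+\sum_{u\to v}\lambda_{uv}z_u \quad (v\in V),\qquad z_v=\s_v(h_v)\quad(v \text{ hidden}),\qquad F(\x,\Lambda)=h_o .
\]
Let $w_v$ be the vector consisting of $c_v$ and the weights of the edges from input vertices to $v$. Let $\x^v$ consist of $1$ and the corresponding coordinates of $\x$. Define
\[
T(\x_1,\dots,\x_n)=\{\Lambda\in\R^N \mid w_v\in\mathrm{span}(\x_1^v,\dots,\x_n^v)\text{ for all } v\in V\}.
\]
This subspace places no restriction on the edges between units, and it equals $\R^N$ if the $\x_i$ affinely span $\R^d$. By the chain rule, it contains $\nabla_\Lambda F(\x,\Lambda)$ whenever $\x$ is in the affine span of the $\x_i$. Finally, put $B_r=\{\Lambda \mid \|\Lambda\|<r\}$ for $0<r\leq\infty$.

\begin{definition}\label{def-admissible}
An analytic function $\s:\R\to\R$ is \textbf{admissible} if an identity $a\s+P\s'=Q$, with $a\in\R$ and polynomials $P,Q$, holds only when $a=0$ and $P=Q=0$.
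\end{definition}

The functions tanh, logistic, softplus, SiLU, GELU and sine are admissible; see Subsection \ref{subsec-indep}.

\begin{theorem}\label{thm-main}
Fix a network with admissible activations and an integer $n\geq3$. For almost every $(\x_1,\dots,\x_n)\in(\R^d)^n$ there is a closed null set $Z\subset\R^N$ with the following property. Assume that:
\begin{enumerate}
\item\label{as-E} The error function $E:\R\times\{0,1\}\to\R$ is analytic in its first variable, and $\partial_zE(z,0)>0>\partial_zE(z,1)$ for all $z$.
\item $0<r\leq\infty$, and $\alpha:\R^N\to\R$ is a $C^1$ function that vanishes on $B_r$.
\item\label{as-mu} $\mu$ is a compactly supported probability measure on $\R^d\times\{0,1\}$, and
\begin{itemize}
\item its support contains both $(\x_i,0)$ and $(\x_i,1)$ for $i=1,2,3$, and at least one of them for $3<i\leq n$,
\item every input occurring in its support lies in the affine span of $\x_1,\dots,\x_n$.
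\end{itemize}
\item $\Lambda(0)\in B_r\setminus Z$. Put $M=\Lambda(0)+T(\x_1,\dots,\x_n)$ and $\Omega=M\cap B_r$.
\item\label{as-eta} $0<\eta_k\leq\bar\eta$, $\eta_k\to0$ and $\sum_{k=0}^\infty\eta_k=\infty$. Here $\bar\eta>0$ is a constant depending only on the network, $\x_1,\x_2,\x_3$, $E$, $r$ and $\Lambda(0)$.
\item The examples $\zeta_k=(\x(k),y(k))$, $k\geq0$, are independent with distribution $\mu$.
\end{enumerate}
For a permutation $\pi$ of $\{0,1,2,\dots\}$, define $\Lambda^\pi(0)=\Lambda(0)$ and
\begin{equation}\label{eq-bp}
\Lambda^\pi(k+1)=\Lambda^\pi(k)-\eta_k\nabla_\Lambda\Big(E\big(F(\x(\pi(k)),\Lambda),y(\pi(k))\big)+\alpha(\Lambda)\Big)\Big|_{\Lambda=\Lambda^\pi(k)} .
\end{equation}
Then, almost surely,
\begin{itemize}
\item[(a)] for every $\Lambda_*\in\Omega$ there is a $\pi$ such that $\Lambda^\pi(k)\to\Lambda_*$,
\item[(b)] there is a $\pi$ such that $\{\Lambda^\pi(k)\}$ is dense in $\Omega$.
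\end{itemize}
Put $\cE(\Lambda)=\int E(F(\x,\Lambda),y)\,d\mu$, and assume in addition that
\begin{equation}\label{eq-steps}
\sum_{k=0}^\infty\eta_k^2(\eta_0+\dots+\eta_k)^{2\rho}<\infty\quad\text{for some }\rho>1 .
\end{equation}
Then
\begin{itemize}
\item[(c)] for every local minimizer $\Lambda_*\in\Omega$ of $\cE$ and every $\ve>0$, with positive probability the unpermuted iterates converge to a point within $\ve$ of $\Lambda_*$,
\item[(d)] almost surely, for all such $\Lambda_*$ and $\ve$, there is a $\pi$ moving only finitely many indices such that $\Lambda^\pi(k)$ converges to a point within $\ve$ of $\Lambda_*$.
\end{itemize}
\end{theorem}

When $n>d$, generic inputs affinely span $\R^d$, so $\Omega=B_r$ and the second part of Assumption (\ref{as-mu}) is automatic. The case $r=\infty$ is classical back-propagation. Assumption (\ref{as-E}) holds for the cross-entropy $\log(1+e^z)-yz$ and for the squared error of a logistic output. Condition \eqref{eq-steps} holds for $\eta_k=\eta_0(k+1)^{-\gamma}$ with $3/4<\gamma\leq1$.

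The main restriction is that three inputs occur with both labels. This number does not grow with the network or with $d$. Assumption (\ref{as-mu}) holds, for a suitable choice of the $\x_i$, whenever the inputs have a compactly supported density and both labels have positive conditional probability. It also allows noiseless labels $y=g(\x)$. Indeed, suppose that the inputs are bounded and affinely span $\R^d$, and that the supports of the two classes share three non-collinear points. Extending these points to an affine basis shows that the assumption holds after almost every affine change of the input coordinates.

Theorem \ref{thm-main} was prompted by a paper of Wu \cite{Wu}. Building on a condition of Bottou \cite{Bottou}, Wu adds an augmentation $\alpha$ to the error and divides the learning rates by a large constant. The resulting bound on the weights \cite[Lemma 1.2]{Wu} holds for \emph{every} order of the data, and for i.i.d.\ data all limit points are almost surely stationary. One may ask whether such a bound really needs the augmentation, what else survives a change of order, and which stationary points occur. Under our assumptions, part (b) with $r=\infty$ shows that the classical algorithm has no order-independent bound, however small the learning rates. The augmentations $\alpha_2,\alpha_3$ of \cite[Corollary 3.4]{Wu} vanish on a ball, and by part (a) every point of that ball is a possible limit when $n>d$. The rearrangements in (a) and (b) may change the frequencies of the examples. Parts (c) and (d) show that, even with frequencies unchanged, the initialization excludes no local minimizer in $\Omega$.

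The proof rests on the following theorem, which involves neither labels nor an error function. Write $X_\x=\nabla_\Lambda F(\x,\cdot)$.

\begin{theorem}\label{thm-lie}
Fix a network with admissible activations and an integer $n\geq2$. Let $Z(\x_1,\dots,\x_n)$ be the set of $\Lambda\in\R^N$ at which $X_{\x_1},\dots,X_{\x_n}$ and their iterated Lie brackets fail to span $T(\x_1,\dots,\x_n)$. Then, for almost every $(\x_1,\dots,\x_n)$,
\begin{itemize}
\item this set is closed and null,
\item if $n\geq3$, it is covered by countably many submanifolds of codimension two.
\end{itemize}
\end{theorem}

Shumailov et al.\ \cite{Shumailov} showed experimentally that reordering the data can damage a trained network or plant a backdoor in it. Lessard, Zhang and Zhu \cite{LZZ} treated the choice of training examples as a control problem and analyzed least squares learners. The idea of studying training through the Lie algebra of the gradient fields is taken from Marcotte, Gribonval and Peyr\'e \cite{MGP}, who used it to count those conservation laws of linear and ReLU networks that hold for all data sets. In Theorem \ref{thm-lie} the data set is fixed, and two inputs suffice for a network of any size. Controllability theorems for residual networks, such as \cite{CLT}, concern the opposite problem, in which the weights steer the data. Convergence theorems such as \cite{DK,NBRT,Tadic,Wu} do not say which limits are possible. The selection of a minimizer by noise or weight decay is studied in \cite{BPD,LWA} through limiting dynamics, which describe typical runs. We know of no earlier theorem that steers a general deep network to arbitrary weights by the order of a fixed data set.

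Our results are qualitative. They give no bound on the number of steps or on the probability in (c), and they do not cover ReLU. We do not know whether two inputs with both labels suffice in Theorem \ref{thm-main}.

\subsection{Proof of the theorem}

We assume Theorem \ref{thm-lie}, which is proved in Section \ref{sec-lie}. We first steer the weights in continuous time and then follow the resulting curves with small steps.

Choose the inputs so that Theorem \ref{thm-lie} holds for $(\x_1,\x_2,\x_3)$ and $\x_1^v\cdot\x_i^v\neq0$ for all $v$ and $i$. This excludes a null set. Put $T=T(\x_1,\x_2,\x_3)$ and $Z=Z(\x_1,\x_2,\x_3)$. Let $\omega$ be the vector of weights of the edges between units. There is an analytic function $\Phi$ such that
\begin{equation}\label{eq-Phi}
F(\x,\Lambda)=\Phi(p,\omega),\qquad X_\x=\big((b_v\x^v)_{v\in V},\nabla_\omega\Phi\big),\qquad\text{where } p_v=w_v\cdot\x^v,\quad b_v=\frac{\partial\Phi}{\partial p_v}.
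\end{equation}
For $i\leq3$, the function $F(\x_i,\cdot)$ is invariant under translation by $T^\perp$. Hence $Z=Z_0+T^\perp$, where $Z_0=Z\cap T$ is closed and null in $T$. Let $Q=M\cap T^\perp$, and let $\vec Q$ be the vector space parallel to this affine space. We write points of $M$ as $\bu+\q$ with $\bu\in T$ and $\q\in Q$. Openness is understood relative to $M$, $T$ or $Q$.

Let $S$ be the finite set of examples $(\x_i,y)$, $i\leq n$, in the support of $\mu$. We call the six with $i\leq3$ \textbf{ambiguous}. For $\zeta=(\x,y)$ in the support, put $Y_\zeta=-\partial_zE(F(\x,\cdot),y)X_\x$. These fields are tangent to $M$, and on $\Omega$ a step of \eqref{eq-bp} has the form $\Lambda\mapsto\Lambda+\eta_kY_\zeta(\Lambda)$. A \textbf{route} of a family of vector fields is a finite concatenation of forward integral curves of its members. When no family is named, it is $\{Y_\zeta\}_{\zeta\in S}$.

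\begin{lemma}\label{lemma-u}
Let $U\subset T$ be connected and open, and let $\q\in Q$. Any two points of $(U\setminus Z_0)+\q$ are joined within this set by a route that uses only ambiguous examples.
\end{lemma}

\begin{proof}
The union of the lines joining a fixed point outside $Z$ to the points of $Z$ is null, by Theorem \ref{thm-lie}. So two points of a ball in $\R^N$ that lie outside $Z$ are joined in the ball by two segments avoiding $Z$. It follows that $(U+T^\perp)\setminus Z$ is connected, and so is $U\setminus Z_0$.

The Chow--Rashevskii theorem \cite[Chapter 5]{AS} states that if a family of smooth fields and their brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral curves of the fields, run forward or backward. Apply it to $X_{\x_1},X_{\x_2},X_{\x_3}$. By Assumption (\ref{as-E}), $Y_{(\x_i,1)}$ is a positive multiple of $X_{\x_i}$ and $Y_{(\x_i,0)}$ is a negative multiple. So the curve can be reparametrized as a route.
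\end{proof}

The remaining examples can be used in only one direction. We compensate by using $\bu$ as a control. For an open set $U\subset T$, let $\mathcal W(U)$ be the family of fields on $Q$ given by
\[
W_{\bu,\zeta}(\q)=\text{the orthogonal projection of } Y_\zeta(\bu+\q)\text{ to }\vec Q,\qquad \bu\in U\setminus Z_0,\ \zeta\in S.
\]

\begin{lemma}\label{lemma-q}
Let $U\subset T$ be an open ball.
\begin{enumerate}
\item For $\q\in Q$ and $0\neq\nu\in\vec Q$, some $W\in\mathcal W(U)$ has $\nu\cdot W(\q)\neq0$. If $U$ is centered at $0$, some $W\in\mathcal W(U)$ has $\nu\cdot W(\q)>0$.
\item Suppose that a route of $\mathcal W(U)$ joins $\q$ to $\q'$ in an open set $P\subset Q$, and let $\bu,\bu'\in U\setminus Z_0$. Then there are routes in $U+P$ from $\bu+\q$ to points $\bu'+\q''$ with $\q''$ arbitrarily close to $\q'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Since $\nu\perp T$, its $\omega$-component vanishes. So does its $w_o$-component, because $w_o$ consists of a bias only. Write $\nu_v$ for its $w_v$-component. Since $0\neq\nu\in T(\x_1,\dots,\x_n)$, there is an $i$ for which
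\[
\nu\cdot X_{\x_i}(\bu+\q)=\sum_{v\neq o}(\nu_v\cdot\x_i^v)\,b_v(p,\omega)
\]
has a nonzero coefficient. As $\bu$ ranges over $T$, the pair $(p,\omega)$ takes all values, because $\x_1^v\cdot\x_i^v\neq0$. The $b_v$ are the derivatives of $F$ with respect to the biases, so they are linearly independent functions by Lemma \ref{lemma-indep} below. Thus the displayed expression is a nonzero analytic function of $\bu$, and it is nonzero on a dense open set. It changes sign when the weights of the edges into $o$ are negated, which is a linear isometry of $T$. The scalar factor in $Y_\zeta$ has constant sign, so both claims follow.

(2) To follow an arc of $W_{\bu_1,\zeta}$, move the $T$-coordinate to $\bu_1$ by Lemma \ref{lemma-u}, follow $Y_\zeta$ for a short time $s$, and repeat. For small $s$ the $T$-coordinate stays in the open set $U\setminus Z_0$. Each repetition changes $\q$ by $sW_{\bu_1,\zeta}(\q)+O(s^2)$, uniformly on compact sets. So the $Q$-coordinate follows the arc as $s\to0$. Do this for each arc, and then move the $T$-coordinate to $\bu'$.
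\end{proof}

\begin{lemma}\label{lemma-global}
Every point of $\Omega\setminus Z$ is joined to every nonempty open subset of $\Omega$ by a route in $\Omega$.
\end{lemma}

\begin{proof}
Let $\bu_0+\q_0$ be the starting point, and let $\bu_1+\q_1\notin Z$ be a point of the open set. Choose $r'<r$ with $\|\q_0\|,\|\q_1\|<r'$. Put $P=Q\cap B_{r'}$, and choose a ball $U$ centered at $0$ with $U+P\subset\Omega$.

Let $R$ be the closure in $P$ of the set reached from $\q_0$ by routes of $\mathcal W(U)$ in $P$. By continuity of flows, such a route that starts in $R$ stays in $R$. Suppose that $R\neq P$. Since $P$ is connected, it contains a boundary point of $R$. A point $\q'\in P\setminus R$ close enough to it has a nearest point $\bar\q\in R$. By Lemma \ref{lemma-q}(1) with $\nu=\q'-\bar\q$, some field moves $\bar\q$ closer to $\q'$, a contradiction. Thus $\q_1\in R$.

Each slice $\{\bu\mid\bu+\q\in\Omega\}$ with $\q\in P$ is convex and contains $U$. So we can move $\bu_0$ into $U$ by Lemma \ref{lemma-u}, move $\q_0$ close to $\q_1$ by Lemma \ref{lemma-q}(2), and move the $T$-coordinate to $\bu_1$ by Lemma \ref{lemma-u}.
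\end{proof}

A \textbf{chain} is a sequence of pairs of nonempty open sets $O_j\subset\Omega\setminus Z$ and $\Omega_j\subset\Omega$, $j\geq0$, such that $O_0=\Omega\setminus Z$, $O_j\cup O_{j+1}\subset\Omega_j$, and every point of $O_j$ is joined to $O_{j+1}$ by a route in $\Omega_j$.

\begin{lemma}\label{lemma-chain}
For every $\Lambda_*\in\Omega$ there is a chain with $\sup_{\Lambda\in\Omega_j}\|\Lambda-\Lambda_*\|\to0$.
\end{lemma}

\begin{proof}
Write $\Lambda_*=\bu_*+\q_*$. For $j\geq1$, choose decreasing balls $U_j\subset T$ and $P_j\subset Q$ centered at $\bu_*$ and $\q_*$, with radii tending to $0$ and $\Omega_j:=U_j+P_j\subset\Omega$. By Lemma \ref{lemma-q}(1), there are $W_1,\dots,W_\ell\in\mathcal W(U_j)$ whose values at $\q_*$ form a basis of $\vec Q$. Denote their flows by $e^{tW_i}$, and put
\[
P_j'=\{e^{-t_1W_1}\cdots e^{-t_\ell W_\ell}\q_*\mid 0<t_1,\dots,t_\ell<\ve_j\}.
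\]
If $\ell=0$, this means $P_j'=\{\q_*\}$. Take $\ve_j$ so small that these curves stay in $P_j$ and the derivative with respect to $(t_1,\dots,t_\ell)$ is invertible. Then $P_j'$ is open and has $\q_*$ in its closure.

For $\q\in P_j'$, the map $t\mapsto e^{t_\ell W_\ell}\cdots e^{t_1W_1}\q$ takes the value $\q_*$ at some $t$ with positive entries, and its derivative there is invertible. So routes of $\mathcal W(U_j)$ in $P_j$ lead from $\q$ to every point near $\q_*$, and hence to a point of $P_{j+1}'$. Put $O_j=(U_j\setminus Z_0)+P_j'$ and $\Omega_0=\Omega$. The required routes come from Lemma \ref{lemma-q}(2) for $j\geq1$ and from Lemma \ref{lemma-global} for $j=0$.
\end{proof}

We now pass to discrete time. Call a sequence of learning rates \textbf{$\delta$-small} if its terms lie in $(0,\delta]$ and its sum is infinite. Given such a sequence, a word $Y_0,Y_1,\dots$ in a family of fields acts by the successive steps $\Lambda\mapsto\Lambda+\eta_kY_k(\Lambda)$.

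\begin{lemma}\label{lemma-euler}
Consider finitely many $C^1$ fields on an affine space, open sets $O\subset\Omega'$ and a compact set $K\subset\Omega'$. Suppose that each point of $K$ is joined to $O$ by a route of these fields in $\Omega'$. Then there are $\delta>0$ and a compact set $K'\subset O$ with the following property. For every starting point in $K$ and every $\delta$-small sequence, some nonempty finite word keeps the iterates in $\Omega'$ and ends in the interior of $K'$.
\end{lemma}

\begin{proof}
Fix $\Lambda\in K$, a route from $\Lambda$ to $O$, and a closed ball in $O$ centered at its endpoint. Apply the first field of the route until the sum of the learning rates used exceeds the duration of the first arc. Continue in the same way with the other arcs. By Gr\"onwall's inequality, this Euler polygon tends uniformly to the route as $\delta\to0$ and the starting point tends to $\Lambda$. So one value of $\delta$ works on a neighborhood of $\Lambda$. Cover $K$ by finitely many such neighborhoods.
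\end{proof}

\begin{lemma}\label{lemma-wait}
Let $O\subset\Omega\setminus Z$ be open and $K\subset O$ compact. There are $\delta>0$ and a compact set $K^+\subset O$ such that, for every starting point in $K$ and every $\delta$-small sequence, some infinite word in the ambiguous examples keeps the iterates in $K^+$.
\end{lemma}

\begin{proof}
Cover $K$ by finitely many sets $A+P$, where $P\subset Q$ is compact and $A\subset T$ is a closed ball contained in an open ball $U$ with $\overline U+P\subset O$. The fields of the ambiguous examples take values in $T$ and do not depend on $\q$. By Lemma \ref{lemma-u}, and Lemma \ref{lemma-euler} applied in $T$, small enough learning rates allow a nonempty word from any point of $A$ back into $A$ through $U$. Repeat this indefinitely, and let $K^+$ be the union of the sets $\overline U+P$.
\end{proof}

We define $\bar\eta$ to be the constant $\delta$ of Lemma \ref{lemma-wait} for $K=\{\Lambda(0)\}$ and $O=\Omega\setminus Z$. Taking $P$ to be a single point shows that it has the dependence stated in Assumption (\ref{as-eta}).

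The last lemma is a stochastic version of the stability of local minimizers of analytic functions \cite{AK}. Its proof is a standard \L ojasiewicz argument, and condition \eqref{eq-steps} comes from Tadi\'c \cite{Tadic}.

\begin{lemma}\label{lemma-trap}
Assume \eqref{eq-steps}. Let $\Lambda_*\in\Omega$ be a local minimizer of $\cE$, and let $\ve>0$. There are a neighborhood $O\subset\Omega$ of $\Lambda_*$ and an integer $k_1$ such that the unpermuted algorithm, started at any point of $O$ at any time $k_0\geq k_1$, converges to a point within $\ve$ of $\Lambda_*$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The function $\cE$ is analytic because $\mu$ has compact support. Subtract a constant so that $\cE(\Lambda_*)=0$. Decrease $\ve$ so that the closed ball of radius $2\ve$ about $\Lambda_*$ lies in $B_r$, and so that on it $\cE\geq0$ and the \L ojasiewicz inequality $\cE^\theta\leq C\|\nabla\cE\|$ holds with some $\theta<1$ \cite{Loj}. Increasing $\theta$ and $C$, we may assume that $(2\rho-1)\theta>1$. Let $L>0$ be a Lipschitz constant of $\nabla\cE$ on this ball, and put $t_k=\sum_{j<k}\eta_j$.

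Let $\tau$ be the first time $k\geq k_0$ with $\|\Lambda(k)-\Lambda_*\|>\ve$. For $k_0\leq k<\tau$, write
\[
\Lambda(k+1)=\Lambda(k)-\eta_k\nabla\cE(\Lambda(k))-\eta_k\xi_k,
\]
and put $\xi_k=0$ for $k\geq\tau$. The $\xi_k$ are uniformly bounded martingale differences. By \eqref{eq-steps} and Doob's inequality, if $k_1$ is large, then with probability at least $1/2$ all partial sums of $\sum_{k\geq k_0}\eta_kt_{k+1}^\rho\xi_k$ have norm at most $1/2$. We work on this event. Summation by parts shows that $e_k=\sum_{j\geq k}\eta_j\xi_j$ converges and that $\|e_k\|\leq t_{k+1}^{-\rho}$.

Put $\Gamma_k=\Lambda(k)-e_k$ and $g_k=\|\nabla\cE(\Gamma_k)\|$. For $k<\tau$ we have $\Gamma_{k+1}=\Gamma_k-\eta_k\nabla\cE(\Gamma_k+e_k)$. If $k_1$ is large, both $\Gamma_k$ and $\Gamma_{k+1}$ lie in the ball and $L\eta_k\leq1$. Hence
\[
\cE(\Gamma_{k+1})\leq\cE(\Gamma_k)-\tfrac12\eta_kg_k^2+\tfrac12L^2\eta_kt_{k+1}^{-2\rho}.
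\]
So $H_k=\cE(\Gamma_k)+L^2t_k^{1-2\rho}>0$ satisfies $H_k-H_{k+1}\geq\frac12\eta_kg_k^2$. Also $H_k^\theta\leq C'(g_k+d_k)$, where $d_k=t_k^{-(2\rho-1)\theta}$. By concavity, there is a constant $c>0$ with
\[
H_k^{1-\theta}-H_{k+1}^{1-\theta}\geq c\,\eta_k\frac{g_k^2}{g_k+d_k}\geq c\,\eta_k(g_k-d_k).
\]
Therefore
\[
\sum_{k_0\leq k<\tau}\|\Gamma_{k+1}-\Gamma_k\|\leq c^{-1}H_{k_0}^{1-\theta}+\sum_{k\geq k_0}\eta_k\big(d_k+Lt_{k+1}^{-\rho}\big).
\]
The last series converges because both exponents exceed $1$. For small $O$ and large $k_1$, the right side, $\|\Gamma_{k_0}-\Lambda_*\|$ and all $\|e_k\|$ are less than $\ve/4$. Then $\tau=\infty$, and $\Lambda(k)$ converges to a point within $\ve$ of $\Lambda_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Almost surely, all $\zeta_k$ lie in the support of $\mu$, and every neighborhood of every element of $S$ contains $\zeta_k$ for infinitely many $k$. Fix such a stream and a chain. We build $\pi$ in stages, so that stage $j$ stays in $\Omega_j$ and ends in $O_{j+1}$.

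Stage $j$ starts in a compact set $K_j\subset O_j$, at a time when the remaining learning rates are small enough for Lemma \ref{lemma-wait} applied to $K_j\subset O_j$. This holds for $K_0=\{\Lambda(0)\}$ by the choice of $\bar\eta$. Let $K_j^+$ be given by that lemma, and let $K_j^{++}\subset O_j$ be a compact neighborhood of it. Lemma \ref{lemma-euler}, applied to $K_j^{++}$ and $O_{j+1}\subset\Omega_j$, gives a constant $\delta$ and a compact set $K_{j+1}\subset O_{j+1}$. Wait in $K_j^+$ until the remaining learning rates
\begin{itemize}
\item are at most $\delta$,
\item are small enough for Lemma \ref{lemma-wait} applied to $K_{j+1}\subset O_{j+1}$,
\item are so small that one step from $K_j^+$, with any example in the support of $\mu$, ends in $K_j^{++}$.
\end{itemize}
Then present the first unused term of the stream, and move to the interior of $K_{j+1}$ by Lemma \ref{lemma-euler}.

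This is a finite word, and the conditions that it stay in $\Omega_j$ and end in the interior of $K_{j+1}$ are open. So we can replace its letters from $S$ by nearby unused terms of the stream, with distinct indices. This completes stage $j$. Every index is eventually used, so we obtain a permutation.

Part (a) follows by taking the chain of Lemma \ref{lemma-chain}. For (b), take $\Omega_j=\Omega$ and let $O_1,O_2,\dots$ be a base of nonempty open sets of $\Omega\setminus Z$. This is a chain by Lemma \ref{lemma-global}.

For (c), take $O$ and $k_1$ from Lemma \ref{lemma-trap}. By Lemmas \ref{lemma-wait}, \ref{lemma-global} and \ref{lemma-euler}, some word in $S$ of length $k_0\geq k_1$ leads from $\Lambda(0)$ into $O$ within $\Omega$. So does every sufficiently close word in the support of $\mu$. Hence the unpermuted iterate at time $k_0$ lies in $O$ with positive probability. The later examples are independent of the earlier ones, so Lemma \ref{lemma-trap} gives (c).

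For fixed $\Lambda_*$ and $\ve$, the event in (d) is invariant under finite permutations of the stream. It has positive probability by (c), so it has probability one by the Hewitt--Savage zero-one law. Apply this to a countable dense subset of the local minimizers in $\Omega$ and to all rational $\ve>0$.
\end{proof}

\section{Lie Brackets for Acyclic Neural Networks}\label{sec-lie}

In this section we prove Theorem \ref{thm-lie}, without using the lemmas of Section \ref{sec-main}. All activations are admissible. We need three standard facts.
\begin{itemize}
\item[(F1)] The zero set of a nonzero analytic function $f$ on a connected analytic manifold is covered by countably many connected analytic hypersurfaces. In charts, take the components of the sets $\{\partial^\gamma f=0,\ \nabla\partial^\gamma f\neq0\}$.
\item[(F2)] If a null set is invariant under the local flow of a smooth field, then the field is tangent to every hypersurface contained in that set. Otherwise the hypersurface would sweep out an open set.
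\item[(F3)] For a family of analytic fields, the dimension of the span of the fields and their iterated brackets is constant along their integral curves (the Hermann--Nagano theorem \cite{Nagano}).
\end{itemize}

\subsection{Independence of the partial derivatives}\label{subsec-indep}

We first check the examples of admissible functions. Suppose that $a\s+P\s'=Q$.
\begin{itemize}
\item For tanh, logistic, softplus and SiLU, $\s'$ is meromorphic with infinitely many poles. The identity $(a+P')\s'+P\s''=Q'$ fails at a pole where $P\neq0$. So $P=0$, and then $a=0$.
\item For GELU, $\s(t)=t\Psi(t)$ with $\Psi$ the normal distribution function, and $(at+P)\Psi+tP\Psi'=Q$. Letting $t\to-\infty$ gives $Q=0$, and letting $t\to\infty$ gives $at+P=0$. So $P=0$ and $a=0$.
\item For sine, $Q$ equals $a$ and $-a$ alternately at the zeros of cosine. So $a=0$, $Q=0$ and $P=0$.
\end{itemize}

\begin{lemma}\label{lemma-zoom}
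Let $\s$ be admissible, $f$ a nonconstant analytic function on $\R^d$, and $\mathcal U$ a finite-dimensional space of analytic functions on $\R^d$. There are $s\neq0$ and $c\in\R$ such that $h=sf+c$ has the following property. If $a\in\R$, $\phi\in\mathcal U$ and $a\s(h)+\s'(h)\phi\in\mathcal U$, then $a=0$ and $\phi=0$.
\end{lemma}

\begin{proof}
Choose analytic local coordinates $y_1,\dots,y_d$, centered at a point $\x_*$ where $df\neq0$, with $y_1=f-f(\x_*)$. Take a basis $\phi_1,\dots,\phi_\ell$ of $\mathcal U$ adapted to the filtration by order of vanishing at $\x_*$. Then the lowest-order homogeneous Taylor terms $P_i$ of the $\phi_i$ are linearly independent. Let $k_i=\deg P_i$ and $h=sy_1$. In the variable $t=sy\in[-1,1]^d$, the functions
\[
\s(h),\qquad s^{k_i}\phi_i\,\s'(h),\qquad s^{k_i}\phi_i
\]
converge uniformly, as $s\to\infty$, to $\s(t_1)$, $P_i(t)\s'(t_1)$ and $P_i(t)$. The limits are linearly independent, as one sees by applying Definition \ref{def-admissible} on each line parallel to the $t_1$-axis. Linear independence is an open condition, so any large $s$ works.
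\end{proof}

For sigmoidal networks, results close to the next lemma go back to Fukumizu \cite{Fukumizu} and Fefferman \cite{Fefferman}. In this lemma we also allow edges from input vertices to the output.

\begin{lemma}\label{lemma-indep}
Let $\mathcal N$ be the set of $\Lambda$ for which the $N$ components of $\nabla_\Lambda F(\x,\Lambda)$ are linearly dependent functions of $\x\in\R^d$. Then $\mathcal N$ is null.
\end{lemma}

\begin{proof}
Independence amounts to the non-vanishing of $\det(\nabla_\Lambda F(\x_k,\Lambda))_{k=1}^N$ for some points $\x_k$. By analyticity, it suffices to find one $\Lambda\notin\mathcal N$.

List the hidden units as $v_1,v_2,\dots$ so that edges point forward. We choose their incoming weights and biases in this order. Suppose that this has been done for all $i<j$. Let $\mathcal U_j$ be the space of functions of $\x$ spanned by $1$, the coordinates of $\x$, the $z_{v_i}$ with $i<j$, and the first partial derivatives of these $z_{v_i}$ with respect to $\Lambda$. Assume inductively that $1$, the coordinates and these $z_{v_i}$ are linearly independent. Then $f=\sum_{u\to v_j}z_u$ is nonconstant. Apply Lemma \ref{lemma-zoom} to $\s_{v_j}$, $f$ and $\mathcal U_j$. Give every edge into $v_j$ the weight $s$, and give $v_j$ the bias $c$. Then $z_{v_j}\notin\mathcal U_j$, so the induction continues. Finally, give the edges into $o$ the weight $1$, and put $c_o=0$.

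Let a dot denote the derivative in a direction $\xi\in\R^N$. Note that $\dot h_{v_j}\in\mathcal U_j$. Suppose that a unit $v$ satisfies, identically in $\x$,
\[
0=\dot h_v=\dot c_v+\sum_{\substack{u\to v\\ u\text{ input}}}\dot\lambda_{uv}z_u+\sum_{\substack{u\to v\\ u\text{ hidden}}}\big(\dot\lambda_{uv}\s_u(h_u)+\lambda_{uv}\s_u'(h_u)\dot h_u\big).
\]
If $u=v_j$ is the last hidden unit in this sum, then all the other terms lie in $\mathcal U_j$. Since $\lambda_{uv}\neq0$, our choice of $h_u$ gives $\dot\lambda_{uv}=0$ and $\dot h_u=0$. Remove this term and repeat. What remains is an affine function of $\x$, whose coefficients must vanish. Thus $\xi$ vanishes on the bias and incoming edges of $v$, and $\dot h_u=0$ for every hidden $u\to v$. Every unit has a directed path to $o$, so $\dot F=0$ implies $\xi=0$.
\end{proof}

\subsection{Two inputs}

The idea is to train on one input and observe the gradient at a much larger one. In a short time the weights barely move, but the pre-activations of the large input travel along a whole segment. So one input does the work of a line of inputs, to which Lemma \ref{lemma-indep} applies.

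We use the notation \eqref{eq-Phi}, with $b=(b_v)_{v\in V}$. Let $d_v$ be the number of edges from input vertices to $v$. Put $V_1=\{v\mid d_v>0\}$ and $D=\mathrm{diag}(d_v)$. We regard $\R^{V_1}$ as a subspace of $\R^V$. Recall that $o\notin V_1$.

\begin{lemma}\label{lemma-hessian}
The matrix $H=(\partial b_v/\partial p_u)_{u,v\in V_1}$ is invertible at some $(p,\omega)$.
\end{lemma}

\begin{proof}
Set every entry of $\omega$ equal to $\ve$. For a hidden unit $v$, the function $b_v$ is the sum, over the directed paths from $v$ to $o$, of $\ve^{\text{length}}\prod_u\s_u'(h_u)$, where $u$ runs over the hidden units of the path. Let $k_v$ be the least length of such a path. Then $\ve^{-k_v}b_v$ extends analytically to $\ve=0$, with value $\s_v'(p_v)A_v(p)$. Here $A_v$ is a nonzero polynomial in the quantities $\s_u'(p_u)$ with $k_u<k_v$.

When $V_1$ is ordered by $k_v$, the Jacobian of these limits is triangular, with diagonal entries $\s_v''(p_v)A_v(p)$. No activation is a polynomial, so these entries are all nonzero for almost every $p$. For such $p$, the matrix $H$ is invertible for small $\ve\neq0$.
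\end{proof}

\begin{lemma}\label{lemma-two}
There is a nonzero analytic function $\Delta(\Lambda,\x,\x')$ such that, wherever $\Delta\neq0$, the fields $X_\x,X_{\x'}$ and their iterated brackets span $T(\x,\x')$ at $\Lambda$.
\end{lemma}

\begin{proof}
Put $N_2=|V|+|V_1|+\dim\omega$. All the brackets take values in $T(\x,\x')$, whose dimension is at most $N_2$. So it suffices to find one triple $(\Lambda,\x,\x')$ at which their span has dimension $N_2$, and to let $\Delta$ be a corresponding minor.

Consider the $N_2$-dimensional subspace of $\R^N$ on which, for each $v$, the $d_v$ edges from input vertices to $v$ have equal weights. Let $m_v$ be the sum of these weights. Then $(c,m,\omega)$, with $c\in\R^V$ and $m\in\R^{V_1}$, are coordinates on the subspace. The field of the input $(\kappa,\dots,\kappa)$ is tangent to it and is given by
\[
X^\kappa=(b,\ \kappa Db,\ \nabla_\omega\Phi)\quad\text{evaluated at }(c+\kappa m,\omega).
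\]

The function $\tau\mapsto\Phi(c+\tau m,\omega)$ is itself the output of a network, with one input $\tau$ and weights $(c,m,\omega)$. Let $\mathcal N'$ be its null set from Lemma \ref{lemma-indep}. Consider triples $(p,\hat p,\omega)$ with $p-\hat p\in\R^{V_1}$. The map
\[
(p,\hat p,\omega)\mapsto(p,\beta,\omega),\qquad \beta=Db(\hat p,\omega),
\]
is a local diffeomorphism wherever $H(\hat p,\omega)$ is invertible. By Lemma \ref{lemma-hessian}, we can therefore fix a triple for which $H(\hat p,\omega)$ is invertible and $(p,\beta,\omega)\notin\mathcal N'$.

For $\kappa>1$, define $\Lambda_\kappa=(c,m,\omega)$ by $c+m=\hat p$ and $c+\kappa m=p$. Then $\Lambda_\kappa\to(\hat p,0,\omega)$ as $\kappa\to\infty$. We claim that, for large $\kappa$, the vectors $(\mathrm{ad}\,X^1)^kX^\kappa(\Lambda_\kappa)$, $k\geq0$, span the subspace.

Suppose not. Along a sequence $\kappa\to\infty$, these vectors are annihilated by covectors $\xi=(\xi_c,\xi_m,\xi_\omega)$ with $\|\xi_c\|+\kappa\|\xi_m\|+\|\xi_\omega\|=1$. Passing to a subsequence, we may assume that
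\[
(\xi_c,\kappa\xi_m,\xi_\omega)\to(\bar\xi_c,\bar\xi_m,\bar\xi_\omega)\neq0 .
\]
Let $\Lambda(t)$ and $\xi(t)$ solve $\dot\Lambda=X^1(\Lambda)$ and $\dot\xi=-\partial_\Lambda\langle\xi,X^1(\Lambda)\rangle$, with initial values $\Lambda_\kappa$ and $\xi$. This system does not depend on $\kappa$, and the initial values converge. So the solutions exist on a fixed interval about $0$ and converge there together with their derivatives.

For every field $W$ we have $\frac{d}{dt}\langle\xi,W(\Lambda)\rangle=\langle\xi,[X^1,W](\Lambda)\rangle$. So all derivatives of the analytic function $\langle\xi(t),X^\kappa(\Lambda(t))\rangle$ vanish at $t=0$. Hence, on the whole interval,
\begin{equation}\label{eq-relation}
\big(\xi_c(t)+\kappa D\xi_m(t)\big)\cdot b+\xi_\omega(t)\cdot\nabla_\omega\Phi=0\quad\text{at }\big(c(t)+\kappa m(t),\omega(t)\big).
\end{equation}
Fix $\tau\in\R$, put $t=\tau/\kappa$, and let $\kappa\to\infty$. Then $\omega(t)\to\omega$, $\xi_c(t)\to\bar\xi_c$ and $\xi_\omega(t)\to\bar\xi_\omega$, while the differential equations give
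\[
c(t)+\kappa m(t)\to p+\tau\beta,\qquad \kappa\xi_m(t)\to\bar\xi_m-\tau\nu,
\]
where
\[
\nu_u=\frac{\partial}{\partial p_u}\big(\bar\xi_c\cdot b+\bar\xi_\omega\cdot\nabla_\omega\Phi\big)(\hat p,\omega)\qquad(u\in V_1).
\]
So \eqref{eq-relation} becomes
\[
\big(\bar\xi_c+D\bar\xi_m-\tau D\nu\big)\cdot b(p+\tau\beta,\omega)+\bar\xi_\omega\cdot\nabla_\omega\Phi(p+\tau\beta,\omega)=0\quad\text{for all }\tau .
\]
This is a linear relation among the partial derivatives of the one-input network at the weights $(p,\beta,\omega)$. These weights are not in $\mathcal N'$, so $\bar\xi_\omega=0$, $\bar\xi_c=-D\bar\xi_m\in\R^{V_1}$ and $\nu=0$. The last equation now says that $H(\hat p,\omega)\bar\xi_c=0$. Thus $\bar\xi_c=0$ and $\bar\xi_m=0$, a contradiction.
\end{proof}

\subsection{Three inputs}

Lemma \ref{lemma-two} leaves open the possibility of hypersurfaces that the flows cannot cross. A third input removes them, by the following lemma.

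\begin{lemma}\label{lemma-wall}
No nonempty analytic hypersurface $\Sigma\subset\R^N$ is tangent to $X_\x$ for all $\x\in\R^d$.
\end{lemma}

\begin{proof}
Suppose otherwise. We may assume that $\Sigma$ is connected and has an analytic unit normal $\xi$. Call a unit $v$ \emph{tangent} if $\xi\cdot\nabla_\Lambda h_v=0$ on $\R^d\times\Sigma$. The output is tangent. We show that if $v$ is tangent, then $\xi$ vanishes on the bias and incoming edges of $v$, and every hidden $u\to v$ is tangent. This gives $\xi=0$, which is absurd.

Write $\Lambda=(a,\theta,\chi)$. Here $a$ consists of the bias and incoming weights of $v$, $\theta$ consists of those of the other units with a directed path to $v$, and $\chi$ is the rest. Then $h_v=a\cdot z(\x,\theta)$, where $z$ lists $1$ and the $z_u$ with $u\to v$. Tangency of $v$ means that
\begin{equation}\label{eq-tangent}
\xi_a\cdot z+a\cdot\partial_{\xi_\theta}z=0\quad\text{on }\R^d\times\Sigma .
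\end{equation}
The function $h_v$ is the output of a subnetwork with weights $(a,\theta)$. Let $\mathcal N_v$ be its null set from Lemma \ref{lemma-indep}. Replacing $a$ by $sa$, $s>0$, multiplies each partial derivative of $h_v$ by $1$ or $s$. So $\mathcal N_v$ is invariant under this scaling.

Suppose that $\xi_a\neq0$ on a nonempty open piece $\Sigma'$ of $\Sigma$. By \eqref{eq-tangent}, $(a,\theta)\in\mathcal N_v$ on $\Sigma'$. By (F2), the scaling locally preserves $\Sigma'$ for $s$ near $1$. The normal at $(sa,\theta,\chi)$ is then proportional to $(s^{-1}\xi_a,\xi_\theta,\xi_\chi)$, and \eqref{eq-tangent} at that point reads
\[
s^{-1}\xi_a\cdot z+s\,a\cdot\partial_{\xi_\theta}z=0 .
\]
Hence $\xi_a\cdot z=0$, so the components of $z(\cdot,\theta)$ are linearly dependent. Since $\xi_a\neq0$, the piece $\Sigma'$ projects onto an open set of values of $\theta$. For these $\theta$, every $(a,\theta)$ belongs to $\mathcal N_v$, which is impossible for a null set. Therefore $\xi_a=0$ on $\Sigma$.

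It follows that $\Sigma$ and $\xi$ are locally invariant under translations of $a$. Differentiating \eqref{eq-tangent} with respect to $a$ gives $\s_u'(h_u)\,\xi\cdot\nabla_\Lambda h_u=0$ for every hidden $u\to v$. One of these two analytic factors vanishes identically on $\R^d\times\Sigma$.

Suppose that the first one does. The zeros of $\s_u'$ are isolated, so $h_u$ is constant on $\R^d\times\Sigma$. The set of $\Lambda$ for which $h_u$ does not depend on $\x$ is invariant under translations of $c_u$. It is null by Lemma \ref{lemma-indep}, since on it $\partial F/\partial\lambda_{uv}$ is a constant multiple of $\partial F/\partial c_v$. By (F2), $\partial/\partial c_u$ is tangent to $\Sigma$. This contradicts $\partial h_u/\partial c_u=1$. So the second factor vanishes, and $u$ is tangent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-lie}]
Let $N_n$ be the largest value of $\dim T(\x_1,\dots,\x_n)$. It is attained outside a null set of tuples. Let $\mathcal Z$ be the set of $(\Lambda,\x_1,\dots,\x_n)$ at which the fields and their brackets span a space of dimension less than $N_n$. It is the common zero set of a family of analytic minors. By Lemma \ref{lemma-two}, at each point of $\mathcal Z$ either $\dim T(\x_1,\dots,\x_n)<N_n$, or $\Delta(\Lambda,\x_1,\x_j)=0$ for some $j\geq2$. So $\mathcal Z$ is closed and null, and Fubini's theorem gives the first claim.

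Let $n\geq3$. By (F1), the set $\{\Delta(\Lambda,\x_1,\x_j)=0\}$ is covered by countably many sets $\mathcal S$, each the product of a connected analytic hypersurface in the variables $(\Lambda,\x_1,\x_j)$ with the whole space of the other inputs. Consider two cases.
\begin{itemize}
\item $\mathcal S\not\subset\mathcal Z$. Then some minor is not identically zero on $\mathcal S$. By (F1), $\mathcal S\cap\mathcal Z$ is covered by countably many submanifolds of codimension two. By Sard's theorem, for almost every tuple of inputs, their slices are empty or have codimension two in $\R^N$.
\item $\mathcal S\subset\mathcal Z$. Choose $k\notin\{1,j\}$. By (F3), the field $(X_{\x_k},0)$ preserves $\mathcal Z$. By (F2), it is tangent to $\mathcal S$. Since $\x_k$ is unrestricted on $\mathcal S$, the $\Lambda$-component of the normal is orthogonal to $X_\x$ for every $\x$. If this component were nonzero at some point, the slice near that point would contradict Lemma \ref{lemma-wall}. So it vanishes, and the projection of $\mathcal S$ to the space of inputs is nowhere a submersion. Its image is null by Sard's theorem.
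\end{itemize}
Discarding countably many null sets of tuples gives the second claim.
\end{proof}

Neither genericity nor admissibility can simply be dropped from Theorem \ref{thm-lie}. If $F=c_o+a\tanh h(\x)$ with $h$ affine, and the vectors $(1,\x_i)$ are pairwise orthogonal, then every $X_{\x_i}$ conserves $a^2-\sum_j\sinh^2(h(\x_j))/(1+\|\x_j\|^2)$. If $\s_v=\exp$, then every $X_\x$ conserves $2c_v-\sum_{v\to u}\lambda_{vu}^2$.

\section{Applications}

\subsection{Feed-forward networks trained on six examples}

With only three inputs, most directions in the first layer may be frozen. For a wide network this does not limit the functions that can be approximated.

\begin{corollary}\label{cor-six}
Fix an admissible $\s$. For almost every $(\x_1,\x_2,\x_3)$ the following holds. Assume that:
\begin{enumerate}
\item The network is fully connected and feed-forward, with activation $\s$. The hidden layer next to the input has $m$ units, and the number and widths of any other hidden layers are fixed.
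\item $\Lambda(0)$ has a density, and the weights and biases of those $m$ units are independent standard normal variables.
\item $E$ is the cross-entropy, $\alpha=0$, $r=\infty$, and $\mu$ is uniform on the six examples $(\x_i,0),(\x_i,1)$.
\item $K\subset\R^d$ is a compact set containing $\x_1,\x_2,\x_3$, the function $g:K\to\R$ is continuous, and $\ve>0$.
\end{enumerate}
Then, with probability tending to $1$ over $\Lambda(0)$ as $m\to\infty$, for all learning rates satisfying Assumption (\ref{as-eta}) of Theorem \ref{thm-main},
\begin{itemize}
\item some infinite sequence of the six examples makes back-propagation converge to weights with $\sup_K|F-g|<\ve$,
\item if $g(\x_i)=0$ for $i=1,2,3$ and \eqref{eq-steps} holds, then i.i.d.\ sampling from $\mu$ does so with positive probability.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\s$ is continuous and not a polynomial, the functions $\s(w\cdot\x+c)$ span a dense subspace of $C(K)$ \cite{LLPS}. With probability tending to $1$, the initial first layer has a unit close to each of finitely many prescribed units. So the span of its activations contains an $f$ with $\sup_K|f-g|<\ve/2$. If $g$ vanishes at the $\x_i$, we can also arrange that $f$ does. To this end, approximate three continuous functions whose values at the $\x_i$ form the identity matrix, and subtract a small combination of these approximations from a closer approximation of $g$.

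The space $M=\Lambda(0)+T(\x_1,\x_2,\x_3)$ allows us to keep the first layer and choose all other weights and biases freely. Fix $t_0$ with $\s'(t_0)\neq0$. Pass $f$ through one unit of each later hidden layer by the map
\[
t\mapsto\frac{\s(t_0+st)-\s(t_0)}{s\,\s'(t_0)},
\]
which fixes $0$ and tends to the identity locally uniformly as $s\to0$. This gives $\Lambda_*\in M$ with $\sup_K|F(\cdot,\Lambda_*)-g|<\ve$. In the second case $F(\x_i,\Lambda_*)=0$ for each $i$, so $\Lambda_*$ is a global minimizer of $\cE$. Apply parts (a) and (c) of Theorem \ref{thm-main} with $n=3$.
\end{proof}

\subsection{Squared error with one label for each input}

Without ambiguous examples we obtain a weaker, local conclusion about the gradient flows.

\begin{corollary}\label{cor-consistent}
Fix a network with admissible activations and $n\geq2$. For almost every $(\x_1,\dots,\x_n)$ and all $y_1,\dots,y_n\in\R$, the errors $f_i=(F(\x_i,\cdot)-y_i)^2$ have the following properties.
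\begin{itemize}
\item If a $C^1$ function $I$ on an open subset of $\R^N$ is conserved by the gradient flow of each $f_i$, then $\nabla I\perp T(\x_1,\dots,\x_n)$. In particular, $I$ is locally constant if $n>d$.
\item For almost every $\Lambda(0)$, the set reached from $\Lambda(0)$ by routes of the fields $-\nabla f_i$ has nonempty interior in $\Lambda(0)+T(\x_1,\dots,\x_n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Remove from $\R^N$ the closed null set consisting of $Z(\x_1,\dots,\x_n)$ and the zeros of the $f_i$. On what remains, $\nabla f_i$ is $X_{\x_i}$ times a nowhere vanishing function. So the $\nabla f_i$ and their brackets span $T(\x_1,\dots,\x_n)$ there. By the Chow--Rashevskii theorem, $I$ is locally constant there along this subspace, and the first claim follows by continuity of $\nabla I$. The second follows from Krener's theorem \cite[Chapter 8]{AS}, which states that the forward reachable set of a bracket-generating family has nonempty interior.
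\end{proof}

\end{document}
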